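# On the Limits of Connectivity in Intrinsic $l_p$ Rotation Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Wilson and Bindel extended the local convexity analysis of geodesic rotation averaging to $l_p$ costs with $p>1$, and removed a factor of $n$, the number of cameras, from its bounds. Their work suggests that high algebraic connectivity and low noise leave a single good minimum. We determine how far such a guarantee can go in the worst case.

For $p=1$ there is none. Every graph whose algebraic connectivity exceeds an absolute constant has instances of arbitrarily small noise with exactly two global minima. On suitable graphs, the global minima can form an almost undistorted small copy of any nonempty compact set defined by finitely many non-strict polynomial inequalities. Deciding whether there is more than one global minimum is $\exists\mathbb R$-hard, even at noise $2^{-n}$. For $p>1$ we study the residual level up to which there is at most one local minimum. On complete graphs of even order $n\ge6$ this level is $\Theta(\sqrt{p-1})$ for $1<p\le2$. For $p>2$ it lies between $8\pi/(9c)$ and $2\pi/c$ on every connected graph with a cycle, where $c$ is the length of the longest cycle.

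## 1. Introduction

Rotation averaging recovers the orientations of $n$ cameras from noisy measurements of relative orientation, given on the edges of a graph $G$. The intrinsic $l_p$ formulation minimizes the sum of the $p$th powers of the angles by which the measurements are missed. This cost is not convex, and it is usually minimized by refining an initial guess.

Refinement is easiest to trust if only one local minimum fits the data well. Wilson and Bindel [20] approach this issue through local convexity. For $p>1$ they give a sufficient condition that compares the residuals with the algebraic connectivity $\lambda_2(G)$, and they recommend keeping connectivity high. Two questions remain. Does the theory extend to $p=1$, the exponent used for robustness? And does a well-connected graph tolerate residuals of a size independent of $n$, whatever the exponent?

The answer to both is no. Let $\rho_p(G)$ be the residual level up to which no instance on $G$ has two local minima (Definition 1). For complete graphs with even $n\ge6$, our results give:

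| exponent | $p=1$ | $1<p\le 2$ | $p>2$ |
|---|---|---|---|
| $\rho_p(K_n)$ | $0$ | $\Theta(\sqrt{p-1})$ | $\Theta(1/n)$ |

The implied constants are absolute. The paper has two parts.

1. We show that the $l_1$ cost can simulate mechanical linkages at arbitrarily small noise. This gives two isolated global minima on *every* sufficiently connected graph (Theorem 1). On suitable graphs it gives sets of minima of prescribed semialgebraic shape (Theorem 2) and computational hardness (Theorem 3).
2. We bound $\rho_p$ from both sides for $p>1$. Above $p=2$ it is determined, within a factor $9/4$, by the longest cycle of the graph (Theorem 4). On the complete graphs above it vanishes like $\sqrt{p-1}$ as $p\to1$ (Theorem 5).

All of our instances are constructed. We make no claim about how often they arise under random noise.

## 2. Related Work

**Guarantees.** Wilson, Bindel and Snavely [21] introduced the local convexity analysis for $p=2$. Its refinement [20] is the work closest to ours. For the squared chordal cost, Eriksson *et al.* [4] certify stationary points with small residuals, and Zhu *et al.* [22] work on the quotient manifold. McRae and Boumal [17] and Ling [14] prove that low-rank relaxations of that cost have benign landscapes at low noise. When only one rotation is unknown and the data lie in a small ball, the $l_p$ mean is unique for every $p\ge1$, except possibly for collinear data at $p=1$ [2].

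**Robust Costs and Bad Minima.** The geodesic $l_1$ cost is the basis of widely used solvers [3, 6]. Liu *et al.* [15] prove recovery for its chordal analogue with exact inliers and random outliers. Non-global local minima of geodesic costs were exhibited by Hartley *et al.* [7] and, for planar pose graphs, by Kong *et al.* [11]. Maunu and Lerman [16] find spurious fixed points of $l_1$ averaging schemes under adversarial outliers. Our $l_1$ examples have no outliers, and the residuals at all their global minima tend to zero while the graph stays fixed. We know of no earlier examples of multiple isolated minima in this regime.

**Linkages.** Universality theorems for point configurations and linkages are due to Mnëv [18] and Kapovich and Millson [9]; Kourganoff [12] treats the sphere. We use von Staudt's geometric arithmetic in the cross product form of Herrmann *et al.* [8]. Our contribution is to realize such mechanisms as exact minimizer sets of an unweighted rotation averaging problem with arbitrarily small noise.

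**Outline.** Section 3 fixes notation. Section 4 treats $p=1$, Section 5 treats $p>1$, and Section 6 discusses the consequences.

## 3. Preliminaries

### 3.1 Rotations

The distance $d(R,S)=\angle(R^\top S)\in[0,\pi]$ on $\mathrm{SO}(3)$ is invariant under left and right multiplication. The rotation by $\theta$ about a unit axis $w$ is $\exp[\theta w]_\times$, with quaternion $\cos\frac\theta2+w\sin\frac\theta2$. If $d(A,B)<\pi$, then $[A,B]$ denotes the shortest geodesic from $A$ to $B$. It is the set of $X$ with $d(A,X)+d(X,B)=d(A,B)$.

For $x\in\mathbb R^3$, let $\Gamma(x)$ be the rotation whose quaternion is proportional to $1+x$. Its angle is $2\arctan|x|$. The map $\Gamma$ sends straight segments in the open unit ball to shortest geodesics.

Let $J$ be the half-turn about $e_3$. Then $J\,\Gamma(x_1,x_2,x_3)\,J=\Gamma(-x_1,-x_2,x_3)$. In particular, a rotation of angle less than $\pi$ commutes with $J$ only if it is a rotation about $e_3$.

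### 3.2 Problem Definition

An instance is a connected simple graph $G=(V,E)$ on $n$ vertices with measurements $\widetilde R_{ij}=\widetilde R_{ji}^\top\in\mathrm{SO}(3)$. At a configuration $\mathcal R=(R_i)$, write
$$E_{ij}=R_i^\top\widetilde R_{ij}R_j=\exp[\theta_{ij}w_{ij}]_\times .$$
The angle $\theta_{ij}=d(\widetilde R_{ij},R_iR_j^\top)$ is the *residual*, and the cost is
$$\phi_p(\mathcal R)=\sum_{(i,j)\in E}\theta_{ij}^{\,p}.$$

The cost is invariant under the gauge action $R_i\mapsto R_iS$. As in [20], we count minima on the quotient manifold and measure distances with its Riemannian distance $d_{\rm quot}$.

An instance has *noise at most* $\epsilon$ if some configuration has all residuals at most $\epsilon$. In our examples that configuration is $R_i\equiv I$.

### 3.3 Local Minima

**Definition 1.** The *uniqueness radius* $\rho_p(G)$ is the supremum of all $\rho\in[0,\pi]$ such that every instance on $G$ has at most one local minimum of $\phi_p$ whose residuals are all at most $\rho$.

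Any uniqueness theorem whose hypotheses involve only $p$, the graph and an upper bound on the residuals is limited by $\rho_p(G)$.

### 3.4 Derivatives of a Residual

Move the cameras along $R_i\exp[tx_i]_\times$. Fix an edge with residual $0<\theta<\pi$ and axis $w$. Put $\delta=x_j-x_i$, and let $\delta_\perp$ be its component orthogonal to $w$. In quaternions,
$$\cos\tfrac{\theta(t)}2=\operatorname{Re}\Big[\big(\cos\tfrac\theta2+w\sin\tfrac\theta2\big)\,e^{tx_j/2}e^{-tx_i/2}\Big],$$
$$e^{tx_j/2}e^{-tx_i/2}=1+\tfrac t2\delta+t^2\big(\tfrac14x_i\times x_j-\tfrac18|\delta|^2\big)+O(t^3).$$
Comparing coefficients gives
$$\theta'=w\cdot\delta,\qquad \theta''=\tfrac12\cot\tfrac\theta2\,|\delta_\perp|^2+w\cdot(x_i\times x_j).\tag{1}$$
The factor $\cot\frac\theta2$ is absent from the Hessian printed in the arXiv version of [20]. We rely only on (1).

## 4. Minima of the $l_1$ Cost

In Euclidean space the analogous cost is convex, so its minimizers form a convex set. We show that on $\mathrm{SO}(3)$ this fails at every scale.

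### 4.1 From Linkages to Instances

A *linkage* is a connected simple graph whose vertices are called *bodies* and whose edges are called *hinges*. Each hinge $h=(a,b)$ has a segment $[A_h,B_h]$, possibly a single point. An *assembly* assigns a rotation to each body so that $X_h=R_aR_b^\top\in[A_h,B_h]$ for every hinge.

Partition $V$ into nonempty sets $V_a$, one for each body, so that two sets are joined by an edge exactly when their bodies are hinged. Let $E_h$ be the set of edges between the two sets of hinge $h$. We say that $G$ *supports* the linkage if, for some such partition, it contains the following pairwise edge-disjoint subgraphs:

- a spanning tree $T_a$ of each $G[V_a]$;
- for each hinge $h=(a,b)$, a subgraph $Z_h$ of $G[V_a\cup V_b]$ that contains $E_h$ and has only even degrees.

**Choosing the Measurements.** Edges inside a set $V_a$ measure $I$. Decompose each $Z_h$ into cycles and orient each cycle. For an edge with $i\in V_a$ and $j\in V_b$, set $\widetilde R_{ij}=A_h$ if it is traversed from $i$ to $j$, and $\widetilde R_{ij}=B_h$ otherwise. Each value is used on half of $E_h$.

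**A Lower Bound on the Cost.** Assume $|E_h|\,d(A_h,B_h)\le2\pi$. Around a cycle with $2k$ edges in $E_h$, the measurements multiply to a conjugate of $(A_hB_h^\top)^k$, which has angle $k\,d(A_h,B_h)$. The rotations $R_iR_j^\top$ multiply to $I$. By bi-invariance and the triangle inequality, the residuals on the cycle sum to at least $k\,d(A_h,B_h)$. Hence
$$\phi_1(\mathcal R)\ \ge\ \Lambda+\sum_a\sum_{(i,j)\in T_a}d(R_i,R_j),\qquad \Lambda=\sum_h\tfrac12|E_h|\,d(A_h,B_h).$$

A configuration of cost $\Lambda$ is therefore constant on each $V_a$. A configuration that is constant on each $V_a$ has cost $\sum_h\frac12|E_h|\big(d(A_h,X_h)+d(X_h,B_h)\big)$, and this equals $\Lambda$ exactly for assemblies. We have proved:

**Lemma 1.** *Suppose that $G$ supports a linkage with at least one assembly, and that $|E_h|\,d(A_h,B_h)\le2\pi$ for every hinge. Then the global minima of $\phi_1$ for the instance above are exactly the assemblies.*

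If all $A_h,B_h$ lie within $\epsilon$ of $I$, the noise is at most $\epsilon$, and all residuals at the global minima are at most $2\epsilon$.

**Blow-ups.** Replace each body by a clique of even size and each hinge by a complete bipartite graph. This *blow-up* supports the linkage with $Z_h=E_h$. Each camera in either body of $h$ then sees $A_h$ and $B_h$ equally often.

### 4.2 A Triangle with Two Assemblies

For $0<\eta\le\frac12$, take bodies $0,1,2$ and the following hinges. The upper signs give $A_h$ and the lower signs give $B_h$.

| relative rotation | endpoints |
|---|---|
| $X_1=R_1R_0^\top$ | $\Gamma(\pm\eta,0,0)$ |
| $X_2=R_0R_2^\top$ | $\Gamma(0,\pm\eta,0)$ |
| $X_3=R_1R_2^\top=X_1X_2$ | $\Gamma(\pm\eta,\pm\eta,\eta^2)$ |

Quaternion multiplication gives $\Gamma(s,0,0)\,\Gamma(0,t,0)=\Gamma(s,t,st)$. The third hinge therefore requires $s=t$ and $st=\eta^2$. There are exactly two assemblies, $\mathcal R^+$ and $\mathcal R^-$, given by $s=t=\pm\eta$. Mechanically, this is the familiar snapping of a nearly flat triangle between its two mirror images.

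**Many Triangles.** Let $k$ triangles share body $0$. Blow up body $0$ to $n-4k$ cameras and every other body to two. There are $2^k$ assemblies. All missing edges lie among $4k$ vertices, so the Laplacian of the complement graph has norm at most $4k$. Thus $\lambda_2\ge n-4k$.

**Arbitrary Well-Connected Graphs.** We use three published facts.

- The vertex connectivity of $G$ is at least $\lambda_2(G)-1$ (Fiedler [5]; the $-1$ covers complete graphs).
- A $6$-edge-connected graph has three edge-disjoint spanning trees (Nash-Williams and Tutte; see [19]).
- For each $\ell$ there is $f(\ell)\ge\ell$ such that the vertices of any $f(\ell)$-connected graph can be split into sets $S,T$, each inducing an $\ell$-connected graph, with every vertex of $S$ having at least $\ell$ neighbors in $T$ (Kühn and Osthus [13]).

Let $\lambda_2(G)\ge\lambda_0:=f^{(5)}(6)+1$, where $f^{(5)}$ is the fivefold iterate. Apply the last fact five times, always splitting $S$ again. This partitions $V$ into $6$-connected pieces $P_1,\dots,P_6$, any two of which are joined by at least six edges. Every nonempty union of pieces induces a $6$-edge-connected graph, since a cut either splits a piece or separates two pieces.

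Choose a nonempty union $V_1$ of pieces from $P_1,P_2$ whose degree sum in $G$ is even. Then choose a nonempty union $V_2$ of pieces from $P_3,P_4,P_5$ with even degree sum and an even number of edges to $V_1$. Both choices are possible, because each asks for a nonzero solution of a homogeneous linear system over $\mathbb F_2$ with more unknowns than equations. Let $V_0\supseteq P_6$ be the rest. All three sets $E_h$ now have positive even size.

Take three edge-disjoint spanning trees in each $G[V_a]$. One is $T_a$, and one is reserved for each hinge $h$ at $a$. An even number of vertices of $V_a$ have odd degree in $E_h$. Pair them, and take the symmetric difference of the paths joining the pairs in the reserved tree. Adding these edges to $E_h$, on both sides of the hinge, gives $Z_h$. So $G$ supports the triangle, and Lemma 1 applies for all small $\eta$.

**Theorem 1.** *There is an absolute constant $\lambda_0$ such that the following hold for every $\epsilon>0$.*

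*(a) Every graph with $\lambda_2\ge\lambda_0$ has an instance of noise at most $\epsilon$ for which $\phi_1$ has exactly two global minima.*

*(b) For $k\ge1$ and even $n\ge4k+2$, some graph on $n$ vertices with $\lambda_2\ge n-4k$ has an instance of noise at most $\epsilon$ for which $\phi_1$ has exactly $2^k$ global minima. For $k=1$ the graph is $K_n$.*

**Stability.** The second minimum does not depend on an exact tie. In the triangle instance, move one measurement $A_h$ a small distance $\sigma$ toward $B_h$. The cost changes by at most $\sigma$ everywhere. It falls by $\sigma$ at $\mathcal R^-$ and rises at $\mathcal R^+$, so $\mathcal R^-$ becomes the only global minimum.

Fix a small closed ball about $\mathcal R^+$. For small $\sigma$, the least cost on this ball is strictly above the global minimum and strictly below the least cost on its boundary. Both inequalities survive small changes to all the measurements. Hence an open set of low-noise instances has a non-global local minimum with small residuals.

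### 4.3 Prescribing the Set of Minima

We next build linkages that evaluate polynomials while every hinge moves only slightly.

**Arithmetic with Cross Products.** Following the idea of [8], encode a number $t$ as $\langle t\rangle=(t,0,1)$. The map $\Pi(v)=e_2\times(v\times(1,1,0))$ sends $(x,y,1)$ to $\langle x-y\rangle$. Note also that $e_2\times\langle s\rangle=(1,0,-s)$. Sums and differences are computed by
$$
\begin{aligned}
e_1\times\big(e_1\times(\langle t\rangle\times(1,\pm1,0))\big)&=(0,-1,\mp t),\\
(0,-1,\mp t)\times(1,0,-s)&=(s,\mp t,1)\ \overset{\Pi}{\longmapsto}\ \langle s\pm t\rangle,
\end{aligned}
$$
and products by
$$
\begin{aligned}
e_3\times\big((1,0,-t)\times(0,1,1)\big)&=(1,t,0),\\
e_1\times\big(\langle s\rangle\times(1,t,0)\big)&=(0,-st,1)\ \overset{\Pi}{\longmapsto}\ \langle st\rangle .
\end{aligned}
$$
Every intermediate vector has a coordinate equal to $\pm1$, so none ever vanishes.

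Let $F_1,\dots,F_m$ be integer polynomials in $t=(t_1,\dots,t_N)$ without constant terms. Each $\langle F_l(t)\rangle$ is obtained from the $\langle t_j\rangle$ and constant vectors by its own sequence of cross products. Adding $0$ if necessary, we may assume that the sequence ends with $\Pi$. For a vector $v(t)$ in these sequences, write $\hat v(t)=v(t)/|v(t)|$. The entries of $v(0)$ lie in $\{0,\pm1\}$.

**The Linkage.** Fix $0<\epsilon\le\frac12$. Write $Q_a=R_a^\top$, and fix the gauge by $Q_0=I$ for a base body $0$. A *hinge about $v$* requires $Q_a^\top Q_b$ to be a rotation about $v$ through an angle in $[-\beta,\beta]$. Here $\beta\in[\epsilon/2,\epsilon]$ may be chosen freely for each hinge. Such a hinge forces $Q_av=Q_bv$.

Each vector is assigned to a body, its *carrier*, as follows.

- Constant vectors are carried by body $0$.
- The input $\langle t_j\rangle$ is carried by a new body $j$. The hinge $(0,j)$ requires $Q_j=Q_j(t):=\exp[\arctan(t_j)e_2]_\times$ for some $t_j$ in a prescribed closed interval $I_j$.
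- For a step $r=u\times v$, where $u,v$ have carriers $a,b$, add two bodies $a',b'$. Add the hinge $(a,a')$ about $u(0)$, the hinge $(b,b')$ about $v(0)$, and the hinge $(a',b')$ about $r(0)$. The body $a'$ carries $r$.

For such a step, let $Q_{a'}(t)$ be the rotation that takes the orthonormal pair $(\hat u(0),\hat r(0))$ to $(\hat u(t),\hat r(t))$. Define $Q_{b'}(t)$ in the same way using $v$. All these rotations are smooth in $t$ and equal $I$ at $t=0$. So there is $K\ge1$, independent of $\epsilon$, with $\angle Q_a(t)\le K\|t\|_\infty$ for every body $a$ and all $\|t\|_\infty\le1$. We require
$$I_j\subseteq[-\epsilon/(4K),\ \epsilon/(4K)].\tag{2}$$

**Its Assemblies.** If $t\in\prod_jI_j$, then $Q(t)$ is an assembly. Indeed, each relative rotation fixes the required axis by construction, and its angle is at most $\epsilon/2$.

Conversely, take any assembly $Q$ and read $t$ from its input bodies. We show $Q=Q(t)$ by induction over the steps. Suppose the carriers $a,b$ of a step agree with $Q(t)$. The three hinges give
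$$Q_{a'}\hat u(0)=\hat u(t),\qquad Q_{b'}\hat v(0)=\hat v(t),\qquad Q_{a'}\hat r(0)=Q_{b'}\hat r(0).$$
The last vector is orthogonal to $u(t)$ and $v(t)$, so it is $\pm\hat r(t)$. It lies within angle $5\epsilon/4$ of $\hat r(0)$, while $\hat r(t)$ lies within $\epsilon/4$ of $\hat r(0)$. The sign is therefore $+$, and $a',b'$ also agree with $Q(t)$.

In the last step for $F_l$ we have $u=e_2$ and $a=0$, so $Q_{a'}(t)=\exp[\arctan(F_l(t))e_2]_\times$. Shorten the range of this hinge $(0,a')$ to $[0,\beta]$. The assemblies are now exactly
$$\big\{Q(t):\ t_j\in I_j\text{ for all }j,\quad F_l(t)\ge0\text{ for all }l\big\}.\tag{3}$$

**Encoding a Set.** Fix $k,m,D\ge1$. Use inputs $t=(z,y)$ with $z\in\mathbb R^k$, and take
$$F_l(z,y)=\sum_{|\alpha|\le D}y_{l\alpha}z^\alpha,\qquad l=1,\dots,m.$$
Let $H$ be the graph of the linkage, and blow up every body to the same even size $q$. The Laplacian eigenvalues of the blow-up are the numbers $q\lambda_i(H)$ and $q(1+\deg_Ha)$. Hence $\lambda_2/n$ is bounded below by a positive constant independent of $q$.

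Let $\Phi(z,y)$ be the point of the quotient manifold given by $Q(z,y)$. This map is smooth. Its derivative $\partial_z\Phi(0,0)$ is injective, since $z$ can be recovered smoothly from relative rotations. Choose an invertible matrix $T$ with $|Tz|=|\partial_z\Phi(0,0)z|$ for all $z$. Working in normal coordinates, we obtain
$$d_{\rm quot}\big(\Phi(z,y),\Phi(z',y)\big)=(1+o(1))\,|T(z-z')|\tag{4}$$
uniformly as $z,z',y\to0$.

Now let $S\subset\mathbb R^k$ be nonempty, compact, and defined by $m$ non-strict inequalities of degree at most $D$. Write
$$T^{-1}S=\Big\{s:\ \sum_\alpha c_{l\alpha}s^\alpha\ge0\text{ for all }l\Big\}\subseteq[-M,M]^k.$$
Let each $z_j$ range over $[-\tau M,\tau M]$, and fix $y_{l\alpha}=c_{l\alpha}\tau^{D+1-|\alpha|}$ by a one-point interval. Condition (2) holds when $\tau=\gamma\epsilon$ for a small constant $\gamma>0$. Since $F_l(\tau s,y)=\tau^{D+1}\sum_\alpha c_{l\alpha}s^\alpha$, the assemblies (3) correspond exactly to $z\in\tau T^{-1}S$. Lemma 1 and (4) now give:

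**Theorem 2.** *For all $k,m,D\ge1$ there are $\kappa>0$ and arbitrarily large graphs $G$ with $\lambda_2(G)\ge\kappa n$ that have the following property. Let $S\subset\mathbb R^k$ be a nonempty compact set defined by $m$ non-strict polynomial inequalities of degree at most $D$. For every small $\epsilon>0$ there are an instance on $G$ of noise at most $\epsilon$ and a bijection $\Phi_\epsilon$ from $S$ onto the global minima of $\phi_1$, with*
$$d_{\rm quot}\big(\Phi_\epsilon(s),\Phi_\epsilon(s')\big)=(\gamma+o(1))\,\epsilon\,|s-s'|$$
*uniformly in $s,s'$ as $\epsilon\to0$. The constant $\gamma>0$ depends only on $G$ and $S$.*

Every finite set is the zero set of a polynomial. So any finite arrangement of points in $\mathbb R^k$ occurs, up to scale and arbitrarily small distortion, as the arrangement of global minima of a nearly noiseless problem.

**Hardness.** The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems that reduce in polynomial time to real solvability of polynomial systems. The following problem is complete for it [1]: does a system of equations of the forms $s=1$, $s+s'=s''$ and $ss'=1$ have a solution with all variables in $[\frac12,2]$?

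Given such a system, add a variable $s_0$ with $s_0^2=s_0$. Replace each right-hand side $1$ by $s_0$, and replace the range of each variable by $s_0/2\le s\le2s_0$. The solutions are now the origin together with the original solutions, at $s_0=1$.

Substitute $s=2z/\tau$, where $\tau$ is an input with a fixed value and each $z$ ranges over $[-\tau,\tau]$. After clearing denominators, each constraint becomes one or two inequalities $F\ge0$. The integer polynomials $F$ have no constant term and come from a finite list, up to renaming variables. Thus $K$ is an absolute constant, and the linkage has linear size.

Blow up each body to two cameras. This fixes $n$, and we take $\epsilon=2^{-n}$. For a hinge about $v(0)$, use the endpoints $\Gamma(\pm\frac27\epsilon\,v(0))$; their angles lie in $[\epsilon/2,\epsilon]$ because $1\le|v(0)|\le\sqrt3$. Take $\tau=2g/(1-g^2)$ with $g=\epsilon/(16\lceil K\rceil)$. Then (2) holds, and the input hinges have endpoints among $\Gamma(\pm ge_2)$. All measurements are rational matrices of polynomial bit length. By (3) and Lemma 1, a second global minimum exists exactly when the original system is solvable.

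**Theorem 3.** *Deciding whether $\phi_1$ has more than one global minimum is $\exists\mathbb R$-hard, and hence NP-hard, even for rational measurements of noise at most $2^{-n}$.*

## 5. The Uniqueness Radius for $p>1$

### 5.1 Exponents Above Two

When $p>2$, an edge with zero residual contributes nothing to the Hessian. The errors can thus be placed on one long cycle, which the rest of the graph does not stiffen. Throughout this subsection $G$ contains a cycle, and $c$ is the length of its longest cycle.

**An Instance with Two Minima.** Let $p>2$, and label a longest cycle $1,\dots,c$. Set $\widetilde R_{j,j+1}=\exp[\theta e_3]_\times$ around it, and let all other edges measure $I$. Conjugating every $R_i$ by $J$ preserves the cost. Let $\mathcal I$ be the configuration $R_i\equiv I$, which has cost $c\theta^p$.

First take $\theta=\theta_0=2\pi/c$. Lift rotations near $I$ to quaternions near $1$. The residual quaternions along the cycle then have positive real part, and their product is $-1$. By the triangle inequality on the $3$-sphere, the residuals on the cycle sum to at least $2\pi$. By Jensen's inequality, $\mathcal I$ minimizes $\phi_p$ on an open neighborhood.

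Next take $\theta_0<\theta<\pi$. Move $\mathcal I$ in the direction $x_j=(\cos j\theta_0,-\sin j\theta_0,0)$ on the cycle and $x_j=0$ elsewhere. On each cycle edge, (1) gives
$$\theta'=0,\qquad\theta''=2\sin^2\tfrac\pi c\,\big(\cot\tfrac\theta2-\cot\tfrac\pi c\big)<0.$$
The other edges contribute $O(|t|^p)=o(t^2)$. So $\mathcal I$ is no longer a local minimum.

Fix the gauge by $R_1=I$. Let $\mathcal B=\{\max_i\angle R_i\le r\}$, with $r$ small enough that $\mathcal B$ lies in the neighborhood above. If at $\theta_0$ another point of $\mathcal B$ has the same cost as $\mathcal I$, it is a second local minimum.

Otherwise, for $\theta$ slightly above $\theta_0$, a minimizer over $\mathcal B$ lies in the interior and costs less than $c\theta^p$. It cannot be fixed by conjugation with $J$. If it were, every $R_i$ would be a small rotation about $e_3$, the cycle residuals would sum to $c\theta$, and the cost would be at least $c\theta^p$. So its conjugate is a second local minimum.

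In both cases the residuals are at most $\theta+2r$. Letting $r\to0$ and $\theta\to\theta_0$ gives $\rho_p(G)\le2\pi/c$.

**An Inequality for Circulations.** For the converse we split flows into cycles. The role of the longest cycle here parallels the eigenvalue bound of Kellogg and Stephens [10].

For a closed polygon $z_1,\dots,z_m\in\mathbb C$ with $3\le m\le c$, the discrete isoperimetric inequality states that
$$\Big|\sum_j\operatorname{Im}(\bar z_jz_{j+1})\Big|\le\tfrac12\cot\tfrac\pi c\sum_j|z_{j+1}-z_j|^2 .$$
Indeed, both sums are diagonal in the Fourier basis, with multipliers $\sin(2\pi k/m)$ and $4\sin^2(\pi k/m)$.

Let $F_{ij}=-F_{ji}\in\mathbb R^3$ satisfy $\sum_jF_{ij}=0$ at every vertex. For a unit vector $u$, the scalar circulation $F\cdot u$ is a nonnegative combination of directed cycles, each following the direction of the flow. Take any $x:V\to\mathbb R^3$, and put $\delta_{ij}=x_j-x_i$. Project each cycle to the plane $u^\perp$, apply the polygon inequality, and sum:
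$$\Big|\sum_E(F_{ij}\cdot u)\,\big(u\cdot(x_i\times x_j)\big)\Big|\le\tfrac12\cot\tfrac\pi c\sum_E|F_{ij}\cdot u|\,|u\times\delta_{ij}|^2 .$$
Now average over uniform $u$. We have $\mathbb E\,uu^\top=I/3$, and for a unit vector $w$,
$$\mathbb E\big(|w\cdot u|\,|u\times\delta|^2\big)=\tfrac14(w\cdot\delta)^2+\tfrac38|\delta_\perp|^2\le\tfrac38|\delta|^2.$$
Therefore
$$\Big|\sum_EF_{ij}\cdot(x_i\times x_j)\Big|\le\tfrac9{16}\cot\tfrac\pi c\sum_E|F_{ij}|\,|\delta_{ij}|^2.\tag{5}$$

**A Matching Guarantee.** Let $p\ge2$, and let $\mathcal R$ be a stationary point with all residuals below $8\pi/(9c)$. By concavity of $\arctan$, each nonzero residual satisfies $\cot\theta_{ij}>\frac98\cot\frac\pi c$. By (1), stationarity says that $F_{ij}=p\theta_{ij}^{p-1}w_{ij}$ is a circulation.

Consider any configuration $(R_iQ_i)$, with residuals $\psi_{ij}$. We compare costs through a weighted form of the chordal certificate of [4]. The function $p\theta^{p-1}/\sin\theta$ increases on $(0,\pi)$, so $\theta^p$ is a convex function of $-\cos\theta$. On an edge with $\theta>0$, this gives
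$$\psi^p-\theta^p\ \ge\ \frac{|F_{ij}|}{\sin\theta}(\cos\theta-\cos\psi)=\frac{|F_{ij}|}{2\sin\theta}\big(\operatorname{tr}E_{ij}-\operatorname{tr}(Q_i^\top E_{ij}Q_j)\big).$$
Write $E_{ij}=\Sigma+\sin\theta\,[w]_\times$, where $\Sigma$ is symmetric and $\Sigma\succeq\cos\theta\,I$. With $x_i^k=Q_ie_k$ and $\delta^k=x_j^k-x_i^k$, the difference of traces equals
$$\sum_{k=1}^3\Big(\tfrac12(\delta^k)^\top\Sigma\,\delta^k+\sin\theta\;w\cdot(x_i^k\times x_j^k)\Big).$$
Sum over the edges and apply (5) for each $k$. The cost increases by at least
$$\tfrac14\sum_{\theta_{ij}>0}|F_{ij}|\big(\cot\theta_{ij}-\tfrac98\cot\tfrac\pi c\big)\|Q_i-Q_j\|_F^2+\sum_{\theta_{ij}=0}d(Q_i,Q_j)^p.$$
This is positive unless all $Q_i$ are equal. So $\mathcal R$ is the unique global minimum, and there can be no second such stationary point.

**Theorem 4.** *Let $G$ be connected, with a longest cycle of length $c\ge3$. For every $p>2$,*
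$$\frac{8\pi}{9c}\le\rho_p(G)\le\frac{2\pi}{c}.$$
*Moreover, for every $p\ge2$, a stationary point with all residuals below $8\pi/(9c)$ is the unique global minimum.*

The length $c$ exceeds the minimum degree, which is at least $\lambda_2-1$. Hence $\rho_p(G)\le2\pi/\lambda_2(G)$ for $p>2$: high algebraic connectivity forces a *small* uniqueness radius.

### 5.2 Exponents Between One and Two

**A Guarantee on the Complete Graph.** This argument uses the horizontal gauge of [20]. Let $1<p\le2$ and $\rho=\frac18\sqrt{p-1}$. Suppose that $(R_i)$ and $(R_iQ_i)$ are stationary points on $K_n$ with residuals at most $\rho$. Then $d(Q_i,Q_j)\le2\rho$ for all $i,j$.

Let $S$ minimize $\sum_id(Q_i,S)^2$. Comparison with $Q_1$ shows that some $Q_i$ is within $2\rho$ of $S$, so all are within $4\rho$. Replace $Q_i$ by $Q_iS^\top$. Then $Q_i=\exp[x_i]_\times$ with $|x_i|\le4\rho$, and optimality of $S$ gives $\sum_ix_i=0$.

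Along the path $R_i\exp[tx_i]_\times$, $0\le t\le1$, each residual changes at rate at most $8\rho$. Measuring from the nearer endpoint, it stays at most $\beta=5\rho<1$.

For $0<\theta\le1$ we have $\frac12\cot\frac\theta2\ge\frac3{4\theta}$. We also have $|w\cdot(x_i\times x_j)|\le|x_i||\delta_\perp|\le\frac{|\delta_\perp|^2}{4\theta}+\theta|x_i|^2$. Hence (1) gives
$$\theta''\ge\frac{|\delta_\perp|^2}{2\theta}-\theta|x_i|^2,\qquad(\theta^p)''\ge p\Big(\tfrac{p-1}2\beta^{p-2}|\delta|^2-\beta^p|x_i|^2\Big).$$
If a residual vanishes on the whole path, then $\delta=0$ and the second bound still holds. Every other residual vanishes at only finitely many times, by analyticity.

Since $\sum_{i<j}|x_i-x_j|^2=n\sum_i|x_i|^2$, at all but finitely many times we have
$$\phi_p''\ge pn\beta^{p-2}\Big(\tfrac{p-1}2-\beta^2\Big)\sum_i|x_i|^2 .$$
Here $\beta^2=\frac{25}{64}(p-1)$. If $x\ne0$, the continuous function $\phi_p'$ is strictly increasing and cannot vanish at both ends. So the two points coincide, and $\rho_p(K_n)\ge\frac18\sqrt{p-1}$.

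**The Triangle Again.** Let $n\ge6$ be even and $1<p<2$. Blow up the triangle of Section 4.2 to $K_n$, using three even sizes that differ by at most two. On configurations that are constant on each body, the cost is
$$\Psi=\sum_{h=1}^3W_h\big(d(A_h,X_h)^p+d(B_h,X_h)^p\big),\qquad W_h=\tfrac12|E_h|.$$
The weights are within a factor of two of each other. In the estimates for $\Psi$ below, $\eta$ is less than a small absolute constant and all implied constants are absolute.

Put $\ell_h=\frac12d(A_h,B_h)=\Theta(\eta)$ and $\Psi_0=2\sum_hW_h\ell_h^p$. At either assembly,
$$\Psi=2^{p-1}\Psi_0\le p\,\Psi_0.\tag{6}$$
Every global minimizer of $\Psi$ therefore has residuals $O(\eta)$.

Conjugation by $J$ exchanges $A_h$ and $B_h$, so it preserves $\Psi$. Suppose it fixes a minimizer. Then each $X_h$ is a rotation about $e_3$. Let $\Delta_h$ be the distance from $X_h$ to the midpoint of $[A_h,B_h]$. The three midpoints are $I$, $I$ and $\Gamma(\eta^2e_3)$. Since $X_3=X_1X_2$, we get $\sum_h\Delta_h\ge2\arctan\eta^2$, so some $\Delta_h$ is $\Omega(\eta^2)$.

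Taking inner products of quaternions shows that $d_h=d(A_h,X_h)=d(B_h,X_h)$ satisfies $\cos\frac{d_h}2=\cos\frac{\ell_h}2\cos\frac{\Delta_h}2$. Thus $d_h\ge\ell_h$ for every $h$. For the hinge with $\Delta_h=\Omega(\eta^2)$,
$$\tfrac18(d_h^2-\ell_h^2)\ \ge\ \cos\tfrac{\ell_h}2-\cos\tfrac{d_h}2=\cos\tfrac{\ell_h}2\big(1-\cos\tfrac{\Delta_h}2\big)=\Omega(\eta^4).$$
It follows that $\Psi\ge(1+c_0\eta^2)\Psi_0$ for an absolute constant $c_0>0$.

When $p-1$ is below an absolute constant, we may take $\eta^2=2(p-1)/c_0$, and the last bound contradicts (6). So $\Psi$ has two distinct global minimizers, both with residuals $O(\sqrt{p-1})$.

**Letting the Cameras Move Separately.** It remains to show that these are local minima of $\phi_p$. By the inverse function theorem, nearby configurations can be written as $R_i=\bar R_a\exp[\xi_i]_\times$ for $i\in V_a$, with $\sum_{i\in V_a}\xi_i=0$.

The cost of a hinge edge is the convex $C^1$ function $|\cdot|^p$ of the vector $\theta_{ij}w_{ij}$, which depends smoothly on $\xi$. It is therefore at least its first-order expansion in $\xi$, minus $O(|\xi|^2)$, uniformly for nearby $\bar{\mathcal R}$. All cameras in a body see the same measurements with the same multiplicities. Their gradients at $\xi=0$ are thus equal, and the linear terms sum to zero.

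The clique edges contribute $\Omega(|\xi|^p)$, which dominates $O(|\xi|^2)$ because $p<2$. Hence $\phi_p(\mathcal R)\ge\Psi(\bar{\mathcal R})$ nearby, as required.

This proves the upper bound below when $p-1$ is small. For the remaining $p\le2$ it follows from $\rho_p\le\pi$.

**Theorem 5.** *There is an absolute constant $C$ such that, for $1<p\le2$ and even $n\ge6$,*
$$\tfrac18\sqrt{p-1}\le\rho_p(K_n)\le C\sqrt{p-1}.$$
*The lower bound holds for every $n$.*

## 6. Application and Conclusion

On complete graphs, a uniqueness guarantee with a residual tolerance independent of $n$ exists exactly when $1<p\le2$. This accounts for two features of the analysis in [20]. Its restriction to $p>1$ cannot be lifted by assuming more connectivity or less noise. Its final bound divides by the smallest edge weight, which for $p>2$ vanishes with the residual. Theorem 4 shows that a guarantee using only the largest residual must, for these exponents, lose a factor of $n$ on $K_n$.

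For solver design, the results say that a dense graph and an accurate initial guess do not by themselves ensure that $l_1$ refinement finds the global minimum. The competing minima in our $l_1$ examples all lie within a multiple of the noise level of the truth. They obstruct uniqueness and exact optimization, but they do not rule out accurate approximate solutions.

We leave open the least value of $\lambda_0$, which our proof does not try to optimize, and the behavior of $\rho_p$ for $1<p<2$ on general graphs.
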